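# Strong Opacity under Sensor Attacks with Few Attack Strings: Polynomial Observers and an ETH-Tight Doubly Exponential Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Liu, Shu and Lin verify strong opacity against a user who knows the sensor attack model (strong $W$-$CA$-opacity) by building an observer. Their bound on its size is exponential in the size of the attack model. We determine how far this dependence can be reduced when the attack languages are finite. Suppose that the plant has $n$ states, and that the attack languages together list $m$ strings of length between $2$ and $\ell$, all other attack strings being shorter. For a fixed plant and fixed $m$, the observer has $O(\ell^{m+10})$ states, and a two-state plant can require $\Omega(\ell^m)$. If only a fixed number $k$ of the $m$ strings are distinct, the worst-case degree in $\ell$ is $\Theta(n^{(k+1)/(k+2)})$. We then give a verification algorithm that avoids the observer. Its running time is $2^{n+o(n)+O(4^m)}$ times a fixed polynomial in the input size. Under the Exponential Time Hypothesis (ETH), the double exponential is necessary: no algorithm runs in time $2^{2^{o(m)}}\ell^{O(1)}$, even for one fixed plant with two states and two events.

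**Keywords:** Discrete event systems, opacity, sensor attacks, observers, parameterized complexity

## I. Introduction

Opacity asks whether a user who watches a discrete event system (DES) can tell one set of behaviors from another [2]. When observations pass through a compromised network, the answer depends on what the attacker can do. In the ALTER model [3], each attackable transition has an attack language, and the attacker may report any string of that language in place of the true event.

Zheng, Liu, Shu and Lin [1] study opacity in this model, for a user who knows the attack languages ($W$-$CA$-opacity) and for one who does not ($N$-$CA$-opacity). They decide the weak variants in polynomial time. For strong $W$-$CA$-opacity, they splice the attack automata into the plant and build an observer with at most $2^{|Q|+|\tilde Q|}$ states. Here $Q$ is the set of plant states and $\tilde Q$ is the set of added states. They ask whether the strong variants have polynomial algorithms.

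Known results answer this question negatively unless $\mathrm{P}=\mathrm{PSPACE}$, since strong opacity is PSPACE-complete without attacks [4], [5]. Conditional exponential lower bounds in the size of the plant are also known [6], [7]. These results concern the factor $2^{|Q|}$. The price of the attacks is the other factor, $2^{|\tilde Q|}$, and it is large even for a simple attacker. One who can replay a single recorded sequence of a thousand readings contributes about $2^{1000}$ to the bound.

The closest results on this second factor come from automata theory. Kao, Shallit and Xu [8] study deterministic automata for $A^*$, where $A$ is finite. This is the case of a plant with one state. Their general upper bounds are exponential in the lengths of the strings. They give polynomial bounds for two strings and for a one-letter alphabet, and examples that are exponential in the number of strings. Mika and Szykuła [9] show that cofiniteness and factor universality of $A^*$ are PSPACE-complete. Other parameters for determinization are studied in [10]. We know of no earlier bound that is polynomial in the string length for every fixed number of strings.

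In this paper, we consider finite attack languages and separate the number $m$ of attack strings of length at least two from their maximum length $\ell$. In these terms, the bound of [1] is $2^{n+O(m\ell)}$ for a plant with $n$ states.

We first show that, for a fixed plant and fixed $m$, the observer is polynomial in $\ell$, with worst-case degree between $m$ and $m+10$. We next show that verification is possible with a degree independent of $m$, at the cost of a factor doubly exponential in $m$. Our main lower bound states that, under ETH, every algorithm with a degree independent of $m$ pays such a factor. Its proof encodes 3-colorability of an $N$-vertex graph of bounded degree with only $O(\log N)$ attack strings.

We use several classical ideas. The critical factorization theorem has long been used to bound the number of disjoint parsings of a word over a finite set [11, Ch. 8], and we use it in a similar way. Our treatment of periodic observations builds on the cycle analysis of unary automata [13]. The encoding of assignments by residues modulo primes goes back to Stockmeyer and Meyer [14]. Their construction spends a cycle on each constraint, whereas ours selects among all constraints with logarithmically many cycles.

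Section II gives the model and the cited results. Section III analyzes the structure of attacked observations, and Section IV bounds the observer. Section V presents the algorithm, Section VI proves the lower bound, and Section VII concludes.

## II. Background

### A. Opacity under sensor attacks

The plant is a deterministic automaton $G=(Q,\Sigma,\delta,q_0,Q_J,Q_K)$. The languages $J$ and $K$ consist of the strings that lead from $q_0$ to $Q_J$ and to $Q_K$, respectively. The observable events form $\Sigma_o\subseteq\Sigma$, and some of them are attackable. Each transition $tr$ with an attackable event has an attack language $A_{tr}\subseteq\Sigma_o^*$.

The set $\Phi^a(s)$ of observations of a string $s$ is obtained from the run of $s$. Unobservable events are erased, and each occurrence of an attackable transition $tr$ is replaced by any string of $A_{tr}$.

**Definition 1** [1]. $J$ is *strongly $W$-$CA$-opaque* with respect to $K$ and $\Phi^a$ if $\Phi^a(J)\subseteq\Phi^a(K)$.

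### B. Finite attack languages

Throughout the paper, attack languages are finite and are given as explicit lists. A *long attack* is a pair $e=(tr,x_e)$ with $x_e\in A_{tr}$ and $|x_e|\ge2$. We write $n=|Q|$, let $m$ be the number of long attacks, and let $\ell\ge2$ bound their lengths. Deletions and replacements by a single event are not counted in $m$. The symbol $\mathrm{poly}$ denotes a polynomial in $n,m,\ell,|\Sigma|$ whose degree is an absolute constant.

The augmented automaton $G^a$ replaces each attackable transition by one path for each of its attack strings. The inner states of the path of a long attack $e$ form its *chain*, so
$$\tilde Q=\{(e,j):0<j<|x_e|\}.$$
Unobservable events and empty attack strings give silent transitions, which join states of $Q$.

Let $y_0\subseteq Q$ be the set of states silently reachable from $q_0$. For $Z\subseteq Q\cup\tilde Q$ and $\sigma\in\Sigma_o$, let $\xi(Z,\sigma)$ be the set reached from $Z$ by one $\sigma$-transition followed by silent transitions. We extend $\xi$ to strings, with $\xi(Z,\varepsilon)=Z$. The states of the *observer* are the sets $\xi(y_0,w)$.

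Call a set *revealing* if it meets $Q_J$ and is disjoint from $Q_K$. Strong $W$-$CA$-opacity holds if and only if no observer state is revealing [1, Corollary 2].

**Remark 1.** In [1], any automaton may represent $A_{tr}$. If these automata are trim, the resulting observer state after $w\sigma$ is determined by our $\xi(y_0,w)$ and $\sigma$. Our upper bounds therefore apply to that observer too, up to a factor $|\Sigma|+1$.

**Example 1.** Let $G_\star$ have states $0,1$, initial state $0$, $Q_K=\{0\}$ and $Q_J=\{1\}$. Its events $a,b$ are observable and attackable. Its transitions are $(0,a,0)$, $(0,b,1)$ and $(1,a,1)$, with attack languages $A_1$, $A_2$ and $A_3$. Then
$$\Phi^a(K)=A_1^*,\qquad \Phi^a(J)=A_1^*A_2A_3^*.$$
Hence strong $W$-$CA$-opacity holds if and only if
$$A_2A_3^*\subseteq A_1^*.\tag{1}$$

### C. Results from the literature

The positions of a string $w$ are $0,\dots,|w|$, and $w[i,j]$ is the factor between positions $i$ and $j$. A nonempty string is *primitive* if it is not a proper power. The prefix of length $t$ of $u^\omega=uuu\cdots$ is denoted by $u^{\langle t\rangle}$. We use the following results.

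**(R1) Critical factorization** [11], [12]. Let $y$ have length at least two and least period $p$. There is a position $k$, with $0<k<|y|$ and $k\le p$, that has the following property. If $y$ is a factor of a string in which a nonempty square $ss$ is centered at this position of $y$, then $|s|\ge p$. The square may extend beyond $y$.

**(R2)** [11]. Every primitive string has an *unbordered* rotation, that is, one in which no nonempty proper prefix is a suffix.

**(R3)** [15]. Given positive integers at most $V$ with greatest common divisor $d$, every multiple of $d$ that is at least $V^2$ is a nonnegative integer combination of them.

**(R4)** [16]. Let $g(n)$ be the largest least common multiple of positive integers with sum at most $n$. Then $\ln g(n)\sim\sqrt{n\ln n}$, so $g(n)=2^{o(n)}$.

**(R5)** [17], [18]. ETH states that, for some $\epsilon>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\epsilon N})$. It implies the same statement for 3-colorability of $N$-vertex graphs of maximum degree four.

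## III. Observations under Finite Attack Languages

An observer state may contain many states of each chain. We show that every observation can be cut into periodic pieces so that, at each cut, at most one state of each chain matters.

### A. Thin positions

An *occurrence* of a long attack $e$ in $w$ is a position $i$ with $w[i,i+|x_e|]=x_e$. It *covers* position $c$ if $i<c<i+|x_e|$.

**Definition 2.** A position of $w$ is *thin* if each long attack has at most one occurrence that covers it.

Positions $0$ and $|w|$ are thin. Suppose that two occurrences $i<i+d$ of $e$ cover $c$. Then $d<|x_e|$, and the factor $w[i,i+d+|x_e|]=x_e[0,d]\,x_e$ has period $d$. This factor contains the positions $c-d$ and $c+d$, so
$$w[c-d,c]=w[c,c+d].\tag{2}$$

Let $U$ consist of the observable events and of all primitive factors, of length at most $\ell$, of the strings $x_e[0,d]\,x_e$ with $0<d<|x_e|$. Then $|U|\le|\Sigma|+2m\ell^3$.

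**Lemma 1.** If $c<c'$ and no position strictly between them is thin in $w$, then $w[c,c']=u^{\langle c'-c\rangle}$ for some $u\in U$.

*Proof.* Let $y=w[c,c']$. The case $|y|=1$ is immediate. Otherwise, take $p$ and $k$ from (R1) and put $u=y[0,p]$. Then $y$ is a prefix of $u^\omega$, and $u$ is primitive because $p$ is the least period.

Position $c+k$ is not thin. By (2), it is the center of a square of length $2d$ that lies inside a factor $x_e[0,d]\,x_e$. By (R1), $k\le p\le d<\ell$. The square therefore contains $u=w[c,c+p]$, and $u\in U$. ∎

To describe what must be remembered at a thin position, define
$$\mathrm{In}(v)=Q\cup\{(e,j)\in\tilde Q:x_e[0,j]\text{ is a suffix of }v\},$$
$$\mathrm{Out}(v)=Q\cup\{(e,j)\in\tilde Q:x_e[j,|x_e|]\text{ is a prefix of }v\}.$$
The set $\mathrm{In}(v)$ is determined by the longest suffix of $v$ of the form $x_e[0,j]$, if there is one. Hence it takes at most $m\ell+1$ values, which are easy to list. The same holds for $\mathrm{Out}$, whose set of values we denote by $\mathcal O$. Since a chain can be entered only at its beginning,
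$$\xi(Z,v)\subseteq \mathrm{In}(v)\quad\text{if }Z\subseteq Q\text{ or }|v|\ge\ell.\tag{3}$$

Let $O=\mathrm{Out}(v)$. A chain state $(e,j)$ belongs to $\mathrm{Out}(yv)$ in exactly two cases: the rest of $x_e$ is a prefix of $y$, or $y$ leads along the chain to a state $(e,j+|y|)\in O$. Thus $\mathrm{Out}(yv)$ depends only on $y$ and $O$, and we denote it by $y\cdot O$. Every run on $y$ from a chain state to a state of $O$ falls under one of these two cases. Therefore
$$\xi(Z,y)\cap O=\xi\big(Z\cap(y\cdot O),\,y\big)\cap O.\tag{4}$$

A *gate* is a set of the form $\mathrm{In}(v)\cap\mathrm{Out}(v')$ that has at most $n+m$ elements. Let $\mathcal Z$ be the family of all subsets of gates. Then
$$|\mathcal Z|\le 2^{n+m}(m\ell+1)^2.$$
A state $(e,j)$ lies in $\mathrm{In}(w[0,c])\cap\mathrm{Out}(w[c,|w|])$ exactly when $c-j$ is an occurrence of $e$. If $c$ is thin, this intersection is therefore a gate, and (3) gives
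$$\xi(y_0,w[0,c])\cap\mathrm{Out}(w[c,|w|])\in\mathcal Z.\tag{5}$$

### B. Periodic observations

Fix $u\in U$ and let $p=|u|$. The directed graph $\Gamma_u$ has vertices $(z,i)$, where $z\in Q\cup\tilde Q$ and the *phase* $i$ is an integer modulo $p$. It has an edge from $(z,i)$ to $(z',i+1)$ when $z'\in\xi(\{z\},u[i,i+1])$. There are at most $V=(n+m\ell)\ell$ vertices. Moreover, $z'\in\xi(Z,u^{\langle t\rangle})$ if and only if there is a walk of length $t$ from some $(z,0)$ with $z\in Z$ to $(z',t\bmod p)$.

A *plant vertex* is a vertex $(q,i)$ with $q\in Q$. If $x_e$ occurs in $u^\omega$ at phase $i$, the vertices $((e,j),i+j)$, for $0<j<|x_e|$, form a *passage* of $e$. Every walk between plant vertices consists of plant vertices and complete passages. Every cycle contains a plant vertex.

By (R2), there is a phase $\kappa$ at which an unbordered rotation $\hat u$ of $u$ starts. We call the vertices of phase $\kappa$ *checkpoints*.

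**Lemma 2.** Each long attack has at most one passage that contains a checkpoint.

*Proof.* Suppose that $e$ has two. Take a position $c\ge\ell$ of $u^\omega$ with $c\equiv\kappa\pmod p$. The two passages give occurrences of $e$ that cover $c$ and whose distance $d$ is not a multiple of $p$. Let $r=d\bmod p$. In (2), the last $r$ events of the left side form a suffix of $\hat u$, and the last $r$ events of the right side form a prefix of $\hat u$. Since $0<r<p$, this contradicts the choice of $\hat u$. ∎

Call this passage *heavy*, and let $h_e<\ell$ be its number of checkpoints. Put $h_e=0$ if there is no such passage.

By a *component* we mean a strongly connected component of $\Gamma_u$ that contains a cycle. Its *period* is the greatest common divisor of its cycle lengths. A component is *heavy* if it contains a heavy passage, and *light* otherwise. Let $\lambda$ be the least common multiple of $p$ and the periods of the light components. Let $D$ be the least common multiple of $p$ and the periods of all components. Put $t_0=3V^2$.

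**Lemma 3.**

1. There are at most $m$ heavy components. Moreover, $\lambda\le\ell g(n)$ and $D\le\ell g(n)(n+\ell)^m$.
2. Given two vertices, one can list, in time $2^m\mathrm{poly}$, at most $(n+2)2^m$ integers that include the lengths of all simple paths from the first to the second.
3. For $t\ge t_0$, there is a walk of length $t$ between two given vertices if and only if some simple path $\rho$ with the same ends meets a component and satisfies $t\equiv|\rho|\pmod{d_\rho}$. Here $d_\rho$ is the greatest common divisor of the periods of the components that $\rho$ meets.

In particular, for $t\ge t_0$, the set $\xi(Z,u^{\langle t\rangle})$ depends only on $Z$ and $t\bmod D$.

*Proof.* 1) The first claim follows from Lemma 2. Choose one simple cycle in each component. These cycles are disjoint. The length of each is $p$ times its number of checkpoints, and it is a multiple of the period of its component.

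All checkpoints on cycles of light components are plant vertices, so there are at most $n$ of them in total. Hence $\lambda\le p\,g(n)$.

The chosen cycles in heavy components have at most $n+m(\ell-1)$ checkpoints in total. If $m\ge1$, extend their checkpoint counts by ones to a list of $m$ numbers. Its sum is at most $n+m\ell$, so its product is at most $(n+\ell)^m$ by the arithmetic–geometric mean inequality. Thus $D\le\lambda(n+\ell)^m$, which also holds for $m=0$.

2) A path without plant vertices stays in one chain and is determined by its ends. On any other simple path, the vertices before the first plant vertex and after the last one are determined by the ends. The remaining part has $i+\sum_{e\in F}h_e$ checkpoints, for some $0\le i\le n$ and some set $F$ of long attacks. The number of checkpoints and the phases of the ends determine the length. This leaves at most $(n+1)2^m+1$ candidates.

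3) This is the standard argument for unary automata. Given a walk of length $t$, remove closed subwalks until a simple path $\rho$ remains. At least one is removed, because $t\ge V$. Each removal preserves the set of components met, and it changes the length by a multiple of the period of one of them. This proves necessity.

Conversely, for each component met by $\rho$, insert into $\rho$ a closed walk through all its vertices. This can be done so that the resulting walk has length at most $V+V^2$. Its length is congruent to $t$ modulo $d_\rho$. Any simple cycle of these components can now be inserted any number of times. The lengths of these cycles are at most $V$ and have greatest common divisor $d_\rho$. The missing length is at least $V^2$, so (R3) applies. ∎

## IV. Size of the Observer

We can now determine the degree of the observer size in $\ell$ up to an additive constant.

**Theorem 1.** Consider finite attack languages with $m$ long attacks of length at most $\ell$.

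1. The observer has at most $2^{n+m}g(n)(n+\ell)^m\,\mathrm{poly}$ states. For a fixed plant and fixed $m$, it has $O(\ell^{m+10})$ states.
2. For every $m\ge1$ and all sufficiently large $\ell$, there is such an attack on $G_\star$ for which every deterministic automaton marking $\Phi^a(J)$, and hence the observer, has at least $(\ell/(2m+2))^m$ states.

*Proof.* 1) Let $w$ be an observation. Let $v$ be its longest suffix that is empty or a proper prefix of some $x_e$. Let $c$ be the last thin position with $c\le|w|-|v|$. By Lemma 1, $w[c,|w|]=u^{\langle t\rangle}v$ for some $u\in U$ and $t\ge0$. Let $Z\in\mathcal Z$ be the set in (5). We claim that
$$\xi(y_0,w)=\xi(Z,u^{\langle t\rangle}v).$$

Indeed, a state of $\xi(y_0,w[0,c])\setminus Z$ is a chain state $(e,j)$ that cannot finish its chain within $w$. If it had a run on $w[c,|w|]$, then $w[c-j,|w|]$ would be a proper prefix of $x_e$ longer than $v$. This proves the claim.

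By Lemma 3, the number of observer states is therefore at most
$$|\mathcal Z|\cdot|U|\cdot(m\ell+1)\cdot\Big(t_0+\max_{u\in U}D\Big).\tag{6}$$
This gives the first bound. For a fixed plant and fixed $m$, (6) is $O(\ell^6(\ell^4+\ell^{m+1}))$.

2) For large $\ell$, there are distinct primes $p_1,\dots,p_m$ between $\ell/(2m+2)$ and $\ell/(m+1)$. Put
$$A_1=A_2=\{a\},\qquad A_3=\{x_1,\dots,x_m\},\qquad x_i=(a^{m-i}ba^i)^{p_i}.$$
Let $u=a^mb$. Where $x_i$ is followed by $x_j$, two consecutive events $b$ are separated by $i+m-j$ events $a$. Inside $u^\omega$, this forces $i=j$. Hence, for $t\ge1$ and $1\le i\le m$,
$$u^ta^i\in\Phi^a(J)\iff p_i\mid t.$$
If $t\not\equiv t'\pmod{p_i}$, a continuation $u^sa^i$ with $p_i\mid t+s$ distinguishes $u^t$ from $u^{t'}$. At least $p_1\cdots p_m$ states are therefore needed. ∎

**Remark 2.** Applied to a plant with one state, Theorem 1 shows that $A^*$ has a deterministic automaton of size polynomial in $\ell$ whenever $|A|$ is fixed. For $|A|=2$, this was shown in [8].

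Many transitions may share an attack string, as when the attack depends only on the event. Then $m$ can be as large as the plant, but the degree is sublinear in $n$. The count of lattice vectors in the next proof is the one behind Jarník's exponent $2/3$ for lattice points on convex curves [19].

**Theorem 2.** Fix $k\ge1$ and put $\theta=(k+1)/(k+2)$. Consider finite attack languages in which at most $k$ distinct strings have length two or more. There are constants $0<c<c'$, depending only on $k$, with the following properties as $\ell\to\infty$.

1. For every fixed plant with $n$ states, the observer has $O(\ell^{c'n^\theta})$ states.
2. For every sufficiently large $n$, some plant with at most $n$ states admits such attacks whose observers have $\Omega(\ell^{cn^\theta})$ states.

*Proof.* 1) Since $m\le kn|\Sigma|$, it suffices by (6) to bound $D$. Let $x_1,\dots,x_k$ be the distinct long strings. The phases and checkpoint counts of the passages of $e$ depend only on $x_e$. By Lemma 2, all heavy passages with string $x_j$ therefore start at the same phase and have the same number of checkpoints.

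To each cycle chosen in the proof of Lemma 3, assign a vector $(c_0,\dots,c_k)$. Here $c_0$ counts its plant checkpoints, and $c_j$ counts its heavy passages with string $x_j$. This vector determines the length of the cycle.

Each passage counted by $c_j$ is preceded on its cycle by a plant vertex of one fixed phase. As the cycles are simple and disjoint, each coordinate sums to at most $n$ over all cycles. For any $R\ge1$, at most $(R+1)^{k+1}$ distinct vectors have all entries at most $R$, and at most $(k+1)n/R$ have a larger entry.

Taking $R=n^{1/(k+2)}$ leaves $O(n^\theta)$ distinct lengths, each at most $V=O(\ell^2)$. The number $D$ divides $p$ times their product.

2) Consider the polynomials $f(X)=c_0+\dots+c_kX^k$ with coefficients in $\{1,\dots,R\}$. For large $R$, a positive fraction of them have coefficients with greatest common divisor one and satisfy Eisenstein's criterion at the prime $2$. Let $\mathcal F$ be this family. Its $\Omega(R^{k+1})$ members are irreducible and pairwise coprime over the rationals.

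For each $f\in\mathcal F$, the plant has a separate cycle with $c_j$ transitions labeled $\sigma_j$, for $0\le j\le k$. A separate unobservable event leads from $q_0$ to an entry state of this cycle. There are at most $1+(k+1)R^{k+2}$ states, so we can choose $R$ with $|\mathcal F|=\Omega(n^\theta)$.

Let $h=\lfloor\ell^{1/k}\rfloor$. The event $\sigma_0=a$ is observed correctly, and $\sigma_j$ is replaced by $a^{h^j}$ for $j\ge1$. After $a^t$, the observer state contains the entry state for $f$ exactly when $f(h)\mid t$. Hence the observer has at least $\operatorname{lcm}_{f\in\mathcal F}f(h)$ states.

For distinct $f,f'\in\mathcal F$, the number $\gcd(f(h),f'(h))$ divides their resultant, which is nonzero and independent of $h$. The least common multiple is therefore $\Omega(\prod_f f(h))=\Omega(\ell^{|\mathcal F|})$. ∎

## V. Verification without the Observer

By Theorem 1, any method that builds the observer takes time $\Omega(\ell^m)$ in the worst case. To avoid this, we track only subsets of gates, and we try only a few lengths for each periodic piece.

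**Lemma 4.** Let $Z\in\mathcal Z$, let $u\in U$, and let $C$ be a gate. In time $2^{o(n)+O(4^m)}\mathrm{poly}$, one can compute a set $T(Z,u,C)$ of positive integers, each with $\mathrm{poly}$ bits, that has the following property. For every positive integer $t$ outside the set, there is a $t'$ in the set such that $t,t'\ge\ell$, $t\equiv t'\pmod{|u|}$, and
$$\xi(Z,u^{\langle t\rangle})\cap C=\xi(Z,u^{\langle t'\rangle})\cap C.\tag{7}$$

*Proof.* Include $1,\dots,t_0$ in the set, and note that $t_0\ge\ell$. We treat each residue $s$ modulo $\lambda$ separately. Since $p$ divides $\lambda$, this residue fixes the final phase.

Let $R$ be the union of the lists of Lemma 3(2) for all pairs $(z,0)$ and $(z',s\bmod p)$ with $z\in Z$ and $z'\in C$. Then
$$|R|\le M:=(n+m)^2(n+2)2^m.$$
Let $d_1,\dots,d_k$, where $k<2^m$, be the greatest common divisors of the nonempty sets of periods of heavy components.

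The *type* of an integer $t\equiv s\pmod\lambda$ is a list of $k$ entries. Entry $j$ is $t\bmod d_j$ if $t$ is congruent modulo $d_j$ to a member of $R$, and it is $\bot$ otherwise. There are at most $(M+1)^k$ possible types.

In Lemma 3(3), the modulus $d_\rho$ divides $\lambda$ if $\rho$ meets a light component. Otherwise it is one of the $d_j$. Also, $|\rho|\in R$ for all relevant paths. Hence (7) holds for any $t,t'\ge t_0$ with residue $s$ and the same type. It remains to find one integer of each type that occurs.

Let square brackets denote indicator functions. The indicator of a type is the product of $[t\equiv s\bmod\lambda]$ and $k$ further factors. Factor $j$ has one of the forms
$$[t\equiv r\bmod d_j]\qquad\text{or}\qquad 1-\sum_r[t\equiv r\bmod d_j],$$
where the sum is over the distinct residues of members of $R$ modulo $d_j$.

Expanding the product gives a signed sum of at most $(M+1)^k$ indicators of systems of congruences. By the Chinese remainder theorem for arbitrary moduli, each system is inconsistent or defines one computable residue class. We can therefore count the integers of a given type in any interval. All moduli divide $D$, so a binary search in $[t_0,t_0+D)$ finds such an integer if one exists. Include it in the set.

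The total time is $g(n)\,2^m(M+1)^{2k}\,\mathrm{poly}$. We have $\log(M+1)=O(m+\log(n+1))$ and $2^m\log(n+1)\le4^m+\log^2(n+1)$. The stated bound now follows from (R4). ∎

We construct a *verifier*, a directed graph with node set $\mathcal Z\times\mathcal O$. Its initial nodes are the pairs $(y_0,O)$ with $O\in\mathcal O$. These are nodes because $Q$ is a gate. There is an edge with label $y$ from node $(Z,O)$ to node $(Z',O')$ when
$$y=u^{\langle t\rangle},\qquad O=y\cdot O',\qquad Z'=\xi(Z,y)\cap O'\tag{8}$$
for some $u\in U$, some gate $C$, and some $t\in T(Z,u,C)$.

**Theorem 3.** For finite attack languages, $J$ is strongly $W$-$CA$-opaque with respect to $K$ and $\Phi^a$ if and only if the verifier has no reachable node $(Z,O)$ with $Z$ revealing. This can be decided in time $2^{n+o(n)+O(4^m)}\mathrm{poly}$.

*Proof.* Suppose that a path with label $w$ leads from an initial node to $(Z,O)$. Induction using (4) gives $Z=\xi(y_0,w)\cap O$. Since $Q\subseteq O$, if $Z$ is revealing then so is $\xi(y_0,w)$.

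Conversely, suppose that $\xi(y_0,w)$ is revealing. Let $0=c_0<\dots<c_k=|w|$ be the thin positions of $w$, and put
$$O_i=\mathrm{Out}(w[c_i,|w|]),\qquad Z_i=\xi(y_0,w[0,c_i])\cap O_i.$$
By (5), each $(Z_i,O_i)$ is a node. The first is initial, and $Z_k$ is revealing. We show that consecutive nodes are joined by an edge.

By Lemma 1, $y=w[c_i,c_{i+1}]$ equals $u^{\langle t\rangle}$ for some $u\in U$. We have $O_i=y\cdot O_{i+1}$, and (4) gives $Z_{i+1}=\xi(Z_i,y)\cap O_{i+1}$. Let $C$ be the gate $\mathrm{In}(w[0,c_{i+1}])\cap O_{i+1}$. If $t\in T(Z_i,u,C)$, this is the required edge.

Otherwise, take $t'$ from Lemma 4 and put $y'=u^{\langle t'\rangle}$. The strings $y$ and $y'$ have the same first $\ell$ events and the same last $\ell$ events. Thus $y'\cdot O_{i+1}=O_i$ and $\mathrm{In}(y')=\mathrm{In}(y)=\mathrm{In}(w[0,c_{i+1}])$. By (3) and (7),
$$\xi(Z_i,y')\cap O_{i+1}=\xi(Z_i,y')\cap C=\xi(Z_i,y)\cap C=Z_{i+1}.$$
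Hence $y'$ labels the required edge.

The verifier has $2^{n+m}\mathrm{poly}$ nodes. At each node there are $\mathrm{poly}$ choices of $u$, $C$ and $O'$, and Lemma 4 supplies the values of $t$. For each value, $\xi(Z,u^{\langle t\rangle})$ is computed by repeated squaring of the Boolean adjacency matrix of $\Gamma_u$. Computing $y\cdot O'$ needs only the first $\min(t,\ell)$ events of $y$. A graph search therefore has the stated cost. ∎

**Remark 3.** Every nondeterministic automaton can be modeled with $m=0$, by giving each transition its own event and replacing that event by the original label. By [6], the factor $2^{n+o(n)}$ therefore cannot be replaced by $2^{o(n)}$ under ETH.

## VI. A Lower Bound for Verification

We now show that the double exponential in Theorem 3 is necessary under ETH.

### A. From networks to attacks

A *network* is a directed multigraph without isolated vertices, with positive integer edge weights, a source, and a distinct sink. It *realizes* $t$ if some walk from the source to the sink has total weight $t$. We use the folklore device of representing vertices by offsets in a periodic string.

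**Lemma 5.** Consider a network with $E$ edges and weights at most $W$, and an integer $T\ge1$. There is an attack on $G_\star$ with at most $E+2$ strings, of length $O(E(W+T))$, under which strong $W$-$CA$-opacity holds if and only if the network realizes every $t\ge T$. The attack can be constructed in time polynomial in $E$, $W$ and $T$.

*Proof.* Number the vertices $0,\dots,v$, with sink $0$ and source $v$. For each edge from $i$ to $j$ of weight $w$, put the string
$$a^{v-i}\,b\,(a^vb)^{w-1}\,a^j$$
in $A_1$. Let $A_2=\{b(a^vb)^{T-1}\}$ and $A_3=\{a^vb\}$. Then $A_2A_3^*$ consists of the strings $b(a^vb)^{t-1}$ with $t\ge T$.

In a factorization of such a string over $A_1$, the first edge starts at $v$ and the last edge ends at $0$. If an edge ending at $j$ is followed by one starting at $i$, then $j+(v-i)=v$, so $i=j$. The edges thus form a walk, whose weight is the number $t$ of events $b$. Conversely, every walk of weight $t$ from source to sink gives such a factorization. The lemma follows from (1). ∎

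**Example 2.** Take the edges $2\to1$ and $1\to0$ of weight $1$, a loop of weight $2$ at vertex $1$, and $T=4$. Then $A_1=\{ba,\ ab,\ abaaba\}$. Only even weights are realized, so the observation $b(aab)^4$ violates opacity. Adding a loop of weight $3$, that is, the string $abaabaaba$, makes the system opaque.

### B. From colorings to networks

**Lemma 6.** Fix an integer $r\ge2$. Let $H$ be a graph with maximum degree four and a sufficiently large number $N$ of vertices. In time polynomial in $N$, one can construct a network with $E=O(r^2\log N)$ edges and weights at most $W=2^{\lceil16N/r\rceil}$, written in binary, such that $H$ is 3-colorable if and only if some $t\ge EW$ is not realized.

*Proof.* We encode colorings by integers, and then build gadgets that realize the large integers that do not encode a proper coloring.

*Step 1: Encoding colorings.* Let $\beta=\lceil\log_2N\rceil$, and let $\nu$ be the least power of two with $\beta\nu\ge N/r$. For large $N$, we have $\nu\ge2$ and $\beta\nu\le2N/r\le N$.

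Greedily split the vertices of $H$ into five independent sets. Split each of these into $r$ *groups* of at most $\beta\nu$ vertices. Add isolated vertices so that every group consists of $\nu$ *blocks* of $\beta$ vertices. Within a group, $(i,s)$ denotes vertex $s$ of block $i$, where $0\le i<\nu$ and $0\le s<\beta$.

A greedy edge coloring splits the edges of $H$ into seven matchings. Splitting further by pairs of groups gives $O(r^2)$ matchings, each between two distinct groups.

Assign distinct primes from $[N^3,2N^3]$ to all the blocks. For large $N$ there are enough primes, and each exceeds $3^\beta(N+1)$. Call an integer $t$ *valid* if $t\bmod p<3^\beta$ for every assigned prime $p$.

A valid $t$ defines a coloring: vertex $s$ of the block with prime $p$ receives ternary digit $s$ of $t\bmod p$. By the Chinese remainder theorem, every assignment of three colors arises from arbitrarily large valid integers.

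*Step 2: The form of the gadgets.* The network is a union of gadgets that share only the source and the sink. No edge enters the source or leaves the sink. Each gadget is acyclic apart from loops, and it uses the primes of one or two groups. Their product $\Pi$ satisfies
$$\Pi\le(2N^3)^{2\nu}\le2^{8\beta\nu}\le W.$$
All loop weights divide $\Pi$. For any other edge, we specify a residue modulo each prime of the gadget, and take the weight in $\{1,\dots,\Pi\}$ with these residues. Residues that we do not specify are zero.

A *route* is a path from source to sink that uses no loop. Suppose that a route has weight $w$, and that the loops at its vertices have weights $L_1,\dots,L_q$. In our gadgets, $q\ge1$. The *class* of the route is the residue class of $w$ modulo $\gcd(L_1,\dots,L_q)$. Every realized integer lies in the class of some route.

Conversely, let $t\ge EW$ lie in this class, and write $t-w=\sum_jc_jL_j$ with integers $c_j$. Since $L_1$ divides $\Pi$, we can adjust $c_1$ so that $0\le c_j<\Pi/L_j$ for all $j\ge2$. Then $w+\sum_{j\ge2}c_jL_j\le E\Pi\le t$, so $c_1\ge0$ as well. Hence an integer $t\ge EW$ is realized if and only if it lies in the class of a route.

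*Step 3: Selecting a block.* Let $p_0,\dots,p_{\nu-1}$ be the primes of a group. A *selector* for the group is a series of $\log_2\nu$ stages, numbered from $0$. Stage $h$ has two parallel branches, indexed by $\eta\in\{0,1\}$. Each branch is a path of two edges, and its middle vertex has a loop of weight
$$\Pi\Big/\prod\{p_i:\text{bit }h\text{ of }i\text{ differs from }\eta\}.$$
A path through the selector spells an index $i$ in binary. Among the primes of this group, only $p_i$ divides all the loop weights on that path. Every other prime of the gadget divides all of them.

*Step 4: Invalid integers.* For each group, we build a gadget that uses the primes of that group. It consists of the following parts in series: a selector, one edge with residue $3^\beta$ modulo every prime, and $\lceil\log_2(2N^3)\rceil$ pairs of parallel edges.

In pair $j\ge0$, one edge has zero residues. The other has, modulo each prime $p$, the residue
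$$\gamma_{p,j}=\max\{0,\ \min\{2^j,\ p-3^\beta-2^j\}\}.$$
For fixed $p$, these numbers are $1,2,4,\dots$, truncated so that their sum is $p-3^\beta-1$. Their subset sums are exactly $0,\dots,p-3^\beta-1$.

The route classes of this gadget are therefore $t\equiv z\pmod{p_i}$, for all $i$ and all $3^\beta\le z<p_i$. Over all groups, these classes cover exactly the invalid integers.

*Step 5: Monochromatic edges.* We build one gadget for each matching and each color $c\in\{0,1,2\}$. Let $p_i$ and $p'_j$ be the primes of the first and second group of the matching. Put $\mu(i,s)=\beta j+s'$ if vertex $(i,s)$ of the first group is matched to vertex $(j,s')$ of the second. Put $\mu(i,s)=-1$ if $(i,s)$ is unmatched.

A *reader* has vertices $[s,f]$, for $0\le s\le\beta$ and $f\in\{0,1\}$. It is entered at $[0,0]$ and left at $[\beta,1]$. At each level $s<\beta$, it has three parallel edges from $[s,f]$ to $[s+1,f]$, carrying the digits $0,1,2$. It also has one *special* edge from $[s,0]$ to $[s+1,1]$, carrying the digit $c$. A path through a reader thus chooses a level $s$ and a number $0\le y<3^\beta$ whose ternary digit $s$ is $c$.

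The gadget consists of a selector for each of the two groups, followed by two readers, all in series. Modulo every $p'_j$, an edge of the second reader with level $s$ and digit $d$ has residue $d\,3^s$. Modulo $p_i$, the residues are as follows.

- An edge of the first reader with level $s$ and digit $d$ has residue $d\,3^s$. If it is special, $3^\beta\mu(i,s)$ is subtracted from this residue.
- In stage $h$ of the second selector, the first edge of branch $1$ has residue $3^\beta\beta\,2^h$.
- The special edge at level $s'$ of the second reader has residue $3^\beta s'$.

Consider a route that selects blocks $i$ and $j$, and chooses $(s,y)$ and $(s',y')$ in the two readers. By Step 3, its loop weights have greatest common divisor $p_ip'_j$. Its class is given by
$$t\equiv y+3^\beta\Delta\pmod{p_i},\qquad t\equiv y'\pmod{p'_j},\tag{9}$$
where $\Delta=\beta j+s'-\mu(i,s)$ and $|\Delta|\le N$.

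Let $t$ be valid and put $z=t\bmod p_i$. Then $|z-y-3^\beta\Delta|<3^\beta(N+1)<p_i$. The first congruence in (9) is therefore equivalent to $z-y=3^\beta\Delta$. Since $|z-y|<3^\beta$, this means that $\Delta=0$ and $z=y$.

The condition $\Delta=0$ says that $(i,s)$ is matched to $(j,s')$. Hence a valid $t$ lies in a route class of this gadget if and only if some edge of the matching has both ends colored $c$.

*Step 6: The whole network.* There are $O(r^2)$ gadgets, each with $O(\log N)$ edges, and all weights are computable in time polynomial in $N$. By Steps 2, 4 and 5, an integer $t\ge EW$ is not realized exactly when it is valid and defines a proper coloring. By Step 1, such a $t$ exists if and only if $H$ is 3-colorable. ∎

**Theorem 4.** Assume ETH. For no constant $c$ can strong $W$-$CA$-opacity under finite attack languages be decided in time $2^{2^{o(m)}}\ell^c$. This holds even when the plant is the fixed two-state plant $G_\star$.

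*Proof.* Suppose that such an algorithm exists, and fix $r\ge2$. Given an $N$-vertex graph $H$ of maximum degree four, apply Lemma 6 and then Lemma 5 with $T=EW$. We obtain an attack on $G_\star$ with
$$m=O(r^2\log N),\qquad \ell\le2^{16N/r+o(N)},$$
under which opacity fails if and only if $H$ is 3-colorable.

As $r$ is fixed, $2^{2^{o(m)}}\le2^{N^{o(1)}}$. Constructing the attack and running the algorithm thus take time $2^{c'N/r+o(N)}$, where $c'$ depends on $c$ but not on $r$. For large $r$, this contradicts (R5). ∎

**Remark 4.** Theorem 4 separates the two kinds of users in [1]. Strong $N$-$CA$-opacity is the inclusion of $\Phi^a(J)$ in the natural projection of $K$. It can be tested in time $2^n\mathrm{poly}$ by composing $G^a$, without determinizing it, with the completed observer of the unattacked plant. The weak variants and their negations are polynomial by [1]. Thus, on a fixed plant, five of the six properties defined in [1] are decidable in polynomial time, and the lower bound applies only to the sixth.

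## VII. Conclusion

We have studied the cost of strong $W$-$CA$-opacity when the attack languages are finite, with four results. (1) For a fixed plant and a fixed number $m$ of long attacks, the observer is polynomial in the string length, with worst-case degree between $m$ and $m+10$. (2) For a fixed number $k$ of distinct long strings, the worst-case degree over $n$-state plants is $\Theta(n^{(k+1)/(k+2)})$. (3) Verification is possible in time $2^{n+o(n)+O(4^m)}\mathrm{poly}$. (4) Under ETH, the dependence on $m$ cannot be reduced to $2^{2^{o(m)}}$ while the degree in the string length stays constant, even for a two-state plant.

The exact degree in (1) and the best base in place of $4$ in (3) remain open.

## References

[1] S. Zheng, Y. Liu, S. Shu, and F. Lin, "Opacity of discrete event systems under sensor attacks," arXiv:2611.13053, 2026.

[2] F. Lin, "Opacity of discrete event systems and its applications," *Automatica*, vol. 47, no. 3, 2011.

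[3] S. Zheng, S. Shu, and F. Lin, "Modeling and control of discrete-event systems under joint sensor–actuator cyberattacks," *IEEE Trans. Control of Network Systems*, vol. 11, no. 2, 2024.

[4] F. Cassez, J. Dubreil, and H. Marchand, "Synthesis of opaque systems with static and dynamic masks," *Formal Methods in System Design*, vol. 40, 2012.

[5] J. Balun and T. Masopust, "On opacity verification for discrete-event systems," arXiv:1912.07314, 2019.

[6] J. Balun, T. Masopust, and P. Osička, "Speed me up if you can: Conditional lower bounds on opacity verification," arXiv:2304.09920, 2023.

[7] H. Fernau and A. Krebs, "Problems on finite automata and the exponential time hypothesis," *Algorithms*, vol. 10, no. 1, 2017.

[8] J.-Y. Kao, J. Shallit, and Z. Xu, "The Frobenius problem in a free monoid," arXiv:0708.3224, 2007.

[9] M. Mika and M. Szykuła, "The Frobenius and factor universality problems of the Kleene star of a finite set of words," arXiv:1902.06702, 2019.

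[10] I. Baburin and R. Cotterell, "Towards a parametrized complexity of determinization," arXiv:2611.10911, 2026.

[11] M. Lothaire, *Combinatorics on Words*. Addison-Wesley, 1983.

[12] M. Crochemore and D. Perrin, "Two-way string-matching," *J. ACM*, vol. 38, no. 3, 1991.

[13] M. Chrobak, "Finite automata and unary languages," *Theoretical Computer Science*, vol. 47, 1986.

[14] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[15] A. Brauer, "On a problem of partitions," *American J. Mathematics*, vol. 64, 1942.

[16] E. Landau, "Über die Maximalordnung der Permutationen gegebenen Grades," *Archiv der Mathematik und Physik*, ser. 3, vol. 5, 1903.

[17] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Computer and System Sciences*, vol. 63, no. 4, 2001.

[18] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki, and A. Socała, "Tight lower bounds on graph embedding problems," *J. ACM*, vol. 64, no. 3, 2017.

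[19] V. Jarník, "Über die Gitterpunkte auf konvexen Kurven," *Mathematische Zeitschrift*, vol. 24, 1926.
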